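# How Many Niches Stay? Capacity and a Sharp Threshold for Popularity Bias in a Many-Class Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommendation system that is retrained on its own traffic loses the user classes that it serves badly. We determine how many classes it keeps, to first order in the exponent, in a high-dimensional stochastic model. There are $e^{Rd}$ Gaussian classes in dimension $d$, with identity covariance, random means of squared norm $Pd$, and Zipf sizes of exponent $s$. The rate $R$ exceeds the Shannon capacity $C=\frac12\log(1+P)$. A correct recommendation wins back one user, a wrong one loses one, and the horizon is superlinear and subexponential in $d$. We prove that no recommender keeps more than $e^{Cd+o(d)}$ classes. For the recommender that is Bayes-optimal on its current traffic, there is an explicit threshold $s^\ast\in(0,\frac12)$. Below it, churn stops at capacity. Above it, the number of survivors is $e^{r_0(s)d+o(d)}$ for an explicit function $r_0$. The exponent drops discontinuously at $s^\ast$ and returns to $C$ only at $s=1$. Class-balanced training attains the optimal exponent $C$ for every $s$.

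## 1 Introduction

A recommendation system (RS) learns from the users who visit it, and users return when they are served well. This feedback favours large user classes and can drive niche classes away [2, 3]. Shashidhar et al. [1] model this form of *popularity bias* by coupling a fast classifier to slowly varying arrival rates. For two Gaussian classes, they give conditions on the class imbalance under which the niche class leaves. They support a class-balancing mitigation with experiments, and they name many classes and other losses as directions for future work.

A real platform has a long tail of tastes, possibly more than its user features can tell apart. Some classes must then leave. The question becomes how many stay, and how much of the loss is due to popularity bias rather than to noisy features. A snapshot of the system cannot answer this, since every departure changes the classification problem for those who remain.

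We answer the question in a many-class version of the model of [1]. We keep its Gaussian features, its fast learner, and its rule that a class steps up after a correct recommendation and down after a wrong one. We replace the squared loss by the log loss, and we take each step to be one user. There are $e^{Rd}$ classes with random means of squared norm $Pd$ and identity covariance, where $R>C=\frac12\log(1+P)$. The $i$-th class has size proportional to $i^{-s}$. We count the surviving classes as $d\to\infty$, at any horizon that is superlinear and subexponential in $d$.

We obtain four results in this model.

1. No RS retains more than $e^{Cd+o(d)}$ classes (Theorem 4.1).
2. There is a threshold $s^\ast\in(0,\frac12)$ above which an RS trained on raw traffic retains $e^{r_0(s)d+o(d)}$ classes. This is exponentially fewer than the optimum unless $s=1$ (Theorem 4.2).
3. Below the threshold, the same RS retains $e^{Cd+o(d)}$ classes, even if it initially serves almost nobody correctly (Theorem 4.3).
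4. Class-balanced training retains $e^{Cd+o(d)}$ classes for every $s$, so no other mitigation has a better exponent (Theorem 4.4).

The onset of popularity bias is therefore abrupt. When $R$ is large, the exponent falls from $C$ all the way to $0$ as $s$ crosses $s^\ast$. We analyse the stochastic process directly, because its ordinary differential equation (ODE) approximation predicts an empty platform for small $s$ (Proposition 4.5).

## 2 Related Work

The loss of minority groups under repeated training was studied by Hashimoto et al. [2] and Zhang et al. [3], and specialisation among several learners by [4, 6]. Closest to us, besides [1], are Saig and Rosenfeld [5]. They show that retraining an optimal classifier under evolutionary dynamics leaves a single group at stable equilibria. These works treat a fixed number of groups, and do not determine how the number of survivors scales with the information in the features.

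The static problem belongs to information theory. We use Shannon's estimates for spherical codes [7] and the strong-converse argument that goes back to Wolfowitz [8]. Capacity limits for classification appear in [9, 10]. Merhav [11] analyses random codes with unequal priors through the random energy model, and our function $r_0$ comes from a calculation of that kind. In those works the set of classes is fixed, whereas here it is selected by the classifier's own mistakes. Competition between confusable categories has also been studied in language evolution [12, 13].

Class balancing is a standard technique [14, 15], and our contribution is its optimality under churn. Our main lemma combines Gaussian hypercontractivity [16], used in the manner of Ahlswede and Gács [17], with the fingerprint idea of the container method [18, 19].

## 3 Dynamic Model Formulation

**User classes.** Fix $P>0$, $s\ge0$ and $R>C:=\frac12\log(1+P)$, and let $d\to\infty$. There are $K=\lfloor e^{Rd}\rfloor$ user classes. Class $i$ has $L_i\ge1$ users and prefers items of class $i$, so recommending amounts to classifying.

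**Assumption 1.** *The sizes follow a Zipf law: $\log L_i=s\log(K/i)+o(d)$, uniformly in $i$.*

An example is $L_i=\lceil L(K/i)^s\rceil$ with $1\le L\le e^{o(d)}$. We write
$$r_i=\tfrac1d\log i,\qquad \ell_i=\tfrac1d\log L_i,\qquad \ell(r)=s(R-r),$$
so that $\ell_i=\ell(r_i)+o(1)$.

**User features.** The RS sees a visitor's features but not their class.

**Assumption 2.** *The means $\mu_1,\dots,\mu_K$ are independent and uniform on the sphere of radius $\sqrt{Pd}$ in $\mathbb R^d$. Each visit from class $i$ produces a fresh feature vector $X\sim\mathcal N(\mu_i,I_d)$.*

**Arrival dynamics.** Class $i$ has $n_i(t)$ active users, with $n_i(0)=L_i$. Each active user visits at rate $1$. After a visit from class $i$,
$$n_i\leftarrow\begin{cases}\min(n_i+1,L_i)&\text{if the recommendation is correct,}\\ n_i-1&\text{otherwise.}\end{cases}$$
For the walk-up rate $\alpha_i=n_i/L_i$, this is the projected update of [1] with step size $1/L_i$. A class is *live* while $n_i>0$. The number $N(t)$ of live classes never increases. We write $a_i(t)$ for the probability that a visitor from class $i$ at time $t$ is served correctly.

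**Parameter updates.** The *standard* RS fits a linear softmax classifier with intercepts to its current traffic, using the unregularised log loss. The *balanced* RS does the same after giving every live class equal total weight. The softmax model is well specified under Assumption 2, so the optimal classifier recommends
$$\arg\max_{j\text{ live}}\ \frac{\kappa\log n_j+\mu_j^\top X}{d},\tag{1}$$
with $\kappa=1$ for the standard RS and $\kappa=0$ for the balanced RS. We call the quantity in (1) the *score* of class $j$.

### 3.1 Time Scales

As in the two-time-scale reduction of [1], the learner is treated as fully adapted to its users.

**Assumption 3.** *The standard and balanced RS use rule (1) at all times.*

Under either rule, a finite population with noisy features eventually loses all classes but one. We therefore measure retention after the initial departures and before exponentially rare errors accumulate.

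**Assumption 4.** *The horizon $T=T(d)$ satisfies $T/d\to\infty$ and $\log T=o(d)$.*

An RS has *retention exponent* $E$ if $\frac1d\log N(T)\to E$ in probability. Probabilities are over both the means and the process, and "w.h.p." means with probability tending to $1$.

### 3.2 Characterising the Threshold

Let
$$A=\sqrt{P(1+P)},\qquad \rho(r)=\sqrt{1-e^{-2r}},\qquad h(r)=A\rho(r).$$
The function $h$ is increasing and strictly concave, with $h(C)=P$ and $h'(C)=1$. A visitor's own class has $\mu_i^\top X/d\approx P$, while the best of $e^{rd}$ unrelated classes reaches about $h(r)$. Under the standard RS, the best wrong class therefore has initial score close to
$$M=\max_{0\le r\le R}\{\ell(r)+h(r)\}>P.$$
A typical class of rank $e^{rd}$ beats this score if $\ell(r)+P>M$. For $s>0$, this means $r<r_0(s)$, where
$$r_0(s)=R-\frac{M-P}{s}=\min_{0\le r\le R}\Big\{r-\frac{h(r)-P}{s}\Big\}.\tag{2}$$
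Informally, these classes form the *head* and the others form the *tail*. When $s\le1$ and $r_0(s)\ge0$, the best score of a head class on an unrelated visitor is close to
$$H(s)=\ell(r_0(s))+h(r_0(s)).$$

**Lemma 3.1.** *The function $r_0$ is continuous. It increases strictly from $-\infty$ to $C$ on $(0,1]$, and decreases strictly towards $0$ on $[1,\infty)$. The number*
$$s^\ast=\min\{s\in(0,1]:\ r_0(s)\ge0\text{ and }H(s)\ge P\}$$
*lies in $(0,\frac12)$. For $s^\ast<s\le1$ we have $r_0(s)>0$ and $H(s)>P$. If $R$ is large enough, depending on $P$, then $r_0(s^\ast)=0$.*

**Proof sketch.** Monotonicity follows by locating the minimiser in (2) relative to $C$. The bound $s^\ast<\frac12$ uses the convexity of $(h^{-1})'$. The full proof is in supplementary Section B.

## 4 Retention Analysis

Each result below is followed by its intuition and a sketch. Complete proofs are in the supplementary sections.

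### 4.1 A Ceiling on Retention

Here we allow any RS. Its recommendation may depend on the visitor's features, the means, the sizes, the entire past and its own randomness.

**Theorem 4.1.** *Under Assumptions 1, 2 and 4, for every RS and every $\varepsilon>0$, w.h.p. $N(T)\le e^{d(C+\varepsilon)}$.*

**Intuition.** At any moment, at most about $e^{Cd}$ classes can be served well. Rotating service among more classes does not help, because the others shrink while they wait.

**Proof sketch.** A change of measure bounds the sum of the accuracies. This gives the potential $\sum_i n_i^\xi$, for small $\xi>0$, a negative drift above capacity (Section C).

### 4.2 Emergence of Popularity Bias

**Theorem 4.2.** *Under Assumptions 1–4, if $s>s^\ast$ then the standard RS has retention exponent $r_0(s)$. This is smaller than $C$ unless $s=1$.*

**Intuition.** Most of the head is served from the start and stays. The tail is too crowded to be served, so it shrinks. A tail class with few users left has score about $P$. When $s<1$ and $H(s)>P$, the head outbids such a class, so the tail cannot recover even after the crowding has gone.

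**Proof sketch.** We bound the tail between two birth–death processes that do not depend on the means (Section D). For $s\ge1$, this gives the upper bound directly. For $s<1$, some head classes may fail and leave holes in feature space where the tail could survive. We show that these holes shelter at most $e^{r_0d+o(d)}$ classes (Section E).

### 4.3 Conditions for Maximal Retention

**Theorem 4.3.** *Under Assumptions 1–4, if $0\le s<s^\ast$ then the standard RS has retention exponent $C$.*

Since $r_0(s^\ast)<C$, the exponent has a downward jump at $s^\ast$ for every $P>0$ and $R>C$.

**Intuition.** Tail classes first disappear almost at random. Once about $e^{Cd}$ remain, they can be told apart, and the head is too weak to outbid them.

**Proof sketch.** The last departures depend on the geometry of the means, so the survivors are not a random code. We prove that *every* subset of size $e^{d(C-\varepsilon)}$ of a random code with rate just above $C$ is decoded well on most of its members (Section F). The interference from large classes that regrow is controlled by $\sum_iL_i^2$. It is harmless because $s<s^\ast<\frac12$ (Section G).

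### 4.4 Optimality of Class Balancing

**Theorem 4.4.** *Under Assumptions 1–4, the balanced RS has retention exponent $C$ for every $s\ge0$.*

**Intuition.** Balancing removes the advantage of size in (1). Crowding is then the only obstacle to being served, and churn removes it.

**Proof sketch.** The argument is that of Theorem 4.3, with no large classes to control (Section G).

### 4.5 Failure of the ODE Approximation

The ODE method replaces the process by $\dot n_i=n_i(2a_i-1)$, projected onto $[0,L_i]$, with $n_i(0)=L_i$.

**Proposition 4.5.** *Under Assumptions 1–4, suppose that $s=0$ or $r_0(s)<0$. Then w.h.p. the ODE for the standard RS gives $\sum_in_i(T)=o(1)$.*

These values of $s$ lie below $s^\ast$, so the process itself retains $e^{Cd+o(d)}$ classes.

**Intuition.** In the ODE, all classes shrink together and none reaches zero, so the crowding is not relieved. In the process, classes become extinct and free their part of feature space. The proof is in Section H.

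## 5 Numerical Illustration

We evaluate the formulas for $P=1$ and $R=4$, where $C\approx0.347$, $s^\ast\approx0.329$ and $r_0(s^\ast)=0$. The entries are limiting exponents, not simulation results.

| $s$ | 0 | 0.30 | 0.35 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|---|---|
| Standard RS | 0.347 | 0.347 | 0.046 | 0.236 | 0.347 | 0.290 | 0.191 |
| Balanced RS | 0.347 | 0.347 | 0.347 | 0.347 | 0.347 | 0.347 | 0.347 |

The mild skew $s=0.35$ does more harm than the strong skew $s=4$. It creates a head that contains few classes but is already strong enough to block the tail.

## 6 Conclusion & Future Work

In this model, the loss of niche classes has two parts. The reduction from $e^{Rd}$ to $e^{Cd}$ classes is forced by the noise in the features. The further reduction to $e^{r_0(s)d}$, for $s>s^\ast$, is caused by popularity bias, and class balancing removes it at the level of exponents.

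We have not treated the critical point $s=s^\ast$, exponentially long horizons, non-Gaussian features, or the squared-loss learner of [1]. It would also be useful to quantify the effect of learning rule (1) from finitely many samples.

---

# Supplementary Material

## A Notation and Geometric Estimates

All small constants are fixed before $d\to\infty$. A quantity is *negligible* if it is at most $e^{-cd}$ for large $d$, where $c>0$ depends only on those constants and on $P,R,s$. By Assumption 4, $T$ times a negligible quantity tends to $0$. An event has *overwhelming* probability if it fails with probability at most $\exp(-e^{cd})$. This property survives a union bound over $e^{O(d)}$ events.

If $Y$ is a sum of independent variables in $[0,u]$, the Chernoff bounds give
$$\Pr(Y\ge y)\le e^{-y/(6u)}\ \text{ for }y\ge2\,\mathbb EY,\qquad \Pr(Y\le\tfrac12\mathbb EY)\le e^{-\mathbb EY/(8u)}.\tag{3}$$

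Let $\sigma$ be the uniform law on the sphere of Assumption 2. Put
$$\mathsf P_\mu=\mathcal N(\mu,I_d),\quad \mathsf P_i=\mathsf P_{\mu_i},\quad Q=\mathcal N(0,(1+P)I_d),$$
$$\varphi(\mu,x)=A\cos(\mu,x),\quad \varphi_j(x)=\varphi(\mu_j,x).$$
The inverse of $h$ is $g(y)=-\frac12\log(1-y^2/A^2)$, and we set $g=\infty$ on $[A,\infty)$. It is convex, with $g(0)=0$, $g(P)=C$ and $g'(P)=1$.

**Spherical caps.** For fixed $x\ne0$, the standard cap estimates [7] are
$$\sigma\{\varphi(\cdot,x)\ge y\}\le e^{-(d-1)g(y)},\qquad \sigma\{\varphi(\cdot,x)\ge y\}=e^{-d(g(y)+o(1))}.\tag{4}$$
The first holds for all $y\ge0$ and the second for fixed $y\in(0,A)$. Since $g$ lies above its tangent at $P$, and $C<P$,
$$\sigma\{\varphi(\cdot,x)\ge P-y\}\le e^Ce^{-d(C-y)}\qquad\text{for all }y\ge0.\tag{5}$$
By rotational symmetry, the same bounds hold for fixed $\mu$ and $x\sim Q$.

**Typical scores.** Fix $\xi>0$ and $\mu,\mu'$ on the sphere. By concentration of $\mu'^\top X$ and $\|X\|$, outside an event of negligible probability $X\sim\mathsf P_\mu$ satisfies
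$$|\varphi(\mu',X)-P\cos(\mu',\mu)|\le\xi,\qquad \sup_{\|v\|^2=Pd}|v^\top X/d-\varphi(v,X)|\le\xi.\tag{6}$$
Thus, up to an arbitrarily small fixed error, a visitor from class $i$ gives class $j$ the score $\frac\kappa d\log n_j+\varphi_j(X)$, and $\varphi_i(X)$ equals $P$.

**Separation.** By (4) and a union bound, w.h.p. $\cos(\mu_i,\mu_j)\le\rho(2R+1)$ for all $i\ne j$. Call this event $\mathrm{Sep}$, and let $\gamma=P(1-\rho(2R+1))$. By (6), there is $c_0=c_0(P,R)>0$ such that on $\mathrm{Sep}$,
$$\mathsf P_i\{\varphi_j\ge P-\gamma/2\}\le e^{-c_0d}\qquad\text{for all }i\ne j.\tag{7}$$

**Change of measure.** We have
$$\log\frac{d\mathsf P_i}{dQ}(X)=dC+\frac{\|X\|^2}{2(1+P)}-\frac{\|X-\mu_i\|^2}{2}.$$
Under $\mathsf P_i$, this exceeds $d(C+\xi)$ with negligible probability. Hence, uniformly over measurable $\psi:\mathbb R^d\to[0,1]$,
$$\int\psi\,d\mathsf P_i\le e^{d(C+\xi)}\int\psi\,dQ+\text{negligible}.\tag{8}$$

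**Lemma A.1.** *Let $J$ be a set of classes that is independent of the means. Fix $y\in(0,A)$, $r>g(y)$ and $\xi>0$. The following hold w.h.p.*

*(a) If $|J|\ge e^{rd}$, then every $x\neq0$ has some $j\in J$ with $\varphi_j(x)\ge y$.*

*(b) If $|J|\le e^{rd}$, then every $x\ne0$ has at most $e^{d(r-g(y)+\xi)}$ such $j$.*

*Proof.* Take a $\delta$-net of the unit sphere with at most $(3/\delta)^d$ points. Moving $x/\|x\|$ to the nearest net point changes each $\varphi_j$ by at most $A\delta$. At a net point, the number of $j\in J$ with $\varphi_j\ge y\pm A\delta$ is binomial given $J$, with success probability $e^{-d(g(y\pm A\delta)+o(1))}$. For small $\delta$, (3) gives the required bound with overwhelming probability. A union bound over the net finishes the proof. ∎

**Lemma A.2.** *Fix $\zeta\in(0,A)$. If $\ell_j+h(r_j)\le y-\zeta$ for all $j$ in a deterministic set $J$, then for each $x\ne0$,*
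$$\sum_{j\in J}\Pr(\ell_j+\varphi_j(x)\ge y)\le e^{-d(g(\zeta)-o(1))}.$$

*Proof.* Convexity and $g(0)=0$ give $g(h(r_j)+\zeta)\ge r_j+g(\zeta)$. By (4), the $j$-th term is $O(e^{-dg(\zeta)}/j)$. Finally, $\sum_{j\le K}1/j=O(d)$. ∎

## B Proof of Lemma 3.1

Let $\hat r>0$ be the maximiser in the definition of $M$, which is also the minimiser in (2). Since $h'(C)=1$ and $R>C$, it lies above, at or below $C$ according as $s<1$, $s=1$ or $s>1$.

The expression in (2) equals $C$ at $r=C$. Hence $r_0(s)\le C$, with equality only at $s=1$. For fixed $r$, the expression is strictly increasing in $s$ if $r>C$ and strictly decreasing if $r<C$. This gives both monotonicity claims. Continuity follows from (2). Taking $r=R$ shows that $r_0\to-\infty$ as $s\to0$. For $s\ge1$, we have $0<\hat r\le r_0\le P/s$.

For $s\le1$, the function $\ell+h$ increases on $[0,C]$, and it is strictly increasing in $s$ at each point of this interval. Hence $H$ is continuous and strictly increasing on its domain. Since $H(1)=R-C+P>P$, the number $s^\ast$ exists and is positive, and the claim for $s^\ast<s\le1$ follows.

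Now take $s=\frac12$. Put $z=h(\hat r)-P>0$, so that $r_0=\hat r-2z$. By Cauchy–Schwarz,
$$h(r)+\tfrac12e^{-r}\le\sqrt{A^2+\tfrac14}=P+\tfrac12.$$
Thus $2z\le1-e^{-\hat r}<\hat r$, and $r_0>0$. Also $\ell(r_0)\ge(\hat r-r_0)/2=z$. If $z\ge P$, this gives $H(\frac12)>P$.

If $z<P$, the strict convexity of $g'(y)=y/(A^2-y^2)$ on $(0,A)$ gives
$$g(P+z)-g(P-z)>2z\,g'(P)=2z.$$
As $g(P+z)=\hat r$, this says $h(r_0)>P-z$. So again $H(\frac12)>P$. By continuity, $s^\ast<\frac12$.

Finally, the zero of $r_0$ is $s_0=\max_{0<r\le R}(h(r)-P)/r$, which is positive and nondecreasing in $R$. For large $R$ we have $H(s_0)=s_0R\ge P$, so $s^\ast=s_0$. ∎

## C Proof of Theorem 4.1

Fix $\xi\in(0,1)$ and let $\Psi=\sum_in_i^\xi\ge N$. Given the past, let $\psi_i(x)$ be the probability that the RS recommends $i$ on features $x$. Since $\sum_i\psi_i\le1$, (8) gives
$$\sum_in_i^\xi a_i\le\tfrac14\Psi+G,\qquad G:=\big(\max_iL_i\big)^\xi e^{d(C+\xi)}.$$
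By concavity, $(n\pm1)^\xi-n^\xi\le\pm\xi n^{\xi-1}$ for $n\ge1$. The drift of $\Psi$ is therefore at most
$$\xi\sum_in_i^\xi(2a_i-1)\le-\tfrac\xi2\Psi+2\xi G.$$
It follows that $\mathbb EN(T)\le\Psi(0)e^{-\xi T/2}+4G$. The first term tends to $0$, because $\Psi(0)=e^{O(d)}$ and $T/d\to\infty$. The second is $e^{d(C+\xi+\xi sR+o(1))}$. Choose $\xi$ small and apply Markov's inequality. ∎

## D The Initial Departures

We construct the process under rule (1) as follows. For each class $i$ and each $k\ge1$, take an independent rate-one Poisson clock whose rings carry independent uniform marks $U\in[0,1]$. A ring of clock $(i,k)$ is a visit if $k\le n_i$. The visit succeeds if $U\le a_i$.

Let $q=1/d$. The same clocks drive two further processes, both started from $L_i$.

- In $n_i^-$, every visit fails.
- In $n_i^+$, a visit succeeds exactly when $U\le q$, and there is no upper limit.

These processes are independent of the means and independent across classes. At all times, $n_i^-\le\min(n_i,n_i^+)$. Call class $i$ *tame* until its first successful visit with $U>q$. While it is tame, $n_i\le n_i^+$.

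Put $\nu(\tau)=R-\tau/\max(1,s)$.

**Lemma D.1.** *Fix $\xi>0$, $\tau\ge0$ and $r\in[0,R]$. The following hold w.h.p.*

*(a) For all $i$ and $t\ge0$, $n_i^+(t)\le e^{\xi d}\max(1,L_ie^{-t})$. Moreover, $n_i^+(T)=0$ for all $i$.*

*(b) If $\ell(r)>\tau$, then $n_j^-(\tau d)\ge e^{d(\ell(r)-\tau-\xi)}$ for all $j\le e^{rd}$.*

*(c) If $\nu(\tau)>0$, then each of $n^-$ and $n^+$ has $e^{d(\nu(\tau)+o(1))}$ live classes at time $\tau d$.*

*Proof.* (a) In law, $n_i^+$ is the sum of $L_i$ independent branching families with birth rate $q$ and death rate $1-q$. By gambler's ruin, a family ever reaches size $d$ with probability at most $(q/(1-q))^{d-1}$. There are $e^{O(d)}$ families in total, so w.h.p. none does.

A family is alive at time $t$ with probability at most $e^{-(1-2q)t}$. Consider a grid of times with spacing at most $\xi d/4$ that covers $[0,(sR+1)d]$. By (3), with overwhelming probability class $i$ has at most $e^{\xi d/2}\max(1,L_ie^{-t})$ living families at each grid time $t$. The number of living families is nonincreasing, so the first claim follows. The second follows from $\sum_iL_ie^{-(1-2q)T}\to0$.

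(b) Apply (3) to $n_j^-(\tau d)\sim\mathrm{Bin}(L_j,e^{-\tau d})$.

(c) In either process, class $j$ is live with probability within a constant factor of $\min(1,L_je^{-\tau d})$. The expected count thus has exponent
$$\max_{0\le r\le R}\{r+\min(0,\ell(r)-\tau)\}=\nu(\tau).$$
Now apply (3). ∎

Define a time $\tau^\ast$ and a level $\Lambda(\tau)$ as follows.

| RS | $\tau^\ast$ | $\Lambda(\tau)$ |
|---|---|---|
| Standard, $s<1$ | $R-C$ | $\max\{M-\tau,\ h(R-\tau)\}$ |
| Standard, $s\ge1$ | $M-P$ | $M-\tau$ |
| Balanced | $\max(1,s)(R-C)$ | $h(\nu(\tau))$ |

In each case, $\Lambda$ is continuous, decreasing and greater than $P$ on $[0,\tau^\ast)$.

Fix $0<\eta<\min(\tau^\ast,M-P)$ and put $t_1=(\tau^\ast-\eta)d$. For the balanced RS, let $\mathcal H=\emptyset$. For the standard RS, let
$$\mathcal H=\{i:\ell_i>M-P-\eta\}.$$
When $s>0$, every $i\in\mathcal H$ has $r_i\le r_0+\eta/s+o(1)$. If $s=0$, or if $r_0<0$ and $\eta$ is small, then $\mathcal H$ is empty for large $d$.

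**Lemma D.2.** *W.h.p., every class outside $\mathcal H$ is still tame at time $t_1$. For the standard RS, also $M-P\le\tau^\ast$.*

*Proof.* Fix $\tau\in[0,\tau^\ast)$ and $\xi>0$. We claim that w.h.p. every $x\neq0$ has a class $j$, live in $n^-(\tau d)$, with
$$\tfrac\kappa d\log n_j^-(\tau d)+\varphi_j(x)\ge\Lambda(\tau)-\xi.\tag{9}$$

Lemmas A.1(a) and D.1(c) give (9) with $h(\nu(\tau))$ in place of $\Lambda(\tau)$. This settles the balanced case.

For the standard RS and $\tau<\ell(\hat r)$, apply Lemmas A.1(a) and D.1(b) to $\{j\le e^{\hat rd}\}$. This gives (9) with $M-\tau$ in place of $\Lambda(\tau)$. It settles $s\ge1$, since then $\ell(\hat r)=M-h(\hat r)\ge\tau^\ast$.

Now let $s<1$, so that $\ell(\hat r)\le R-\hat r<R-C$. The function $\tau+h(R-\tau)$ increases on $[0,R-C]$. Hence, for $\ell(\hat r)\le\tau\le R-C$,
$$\tau+h(R-\tau)\ge\ell(\hat r)+h(R-\ell(\hat r))\ge M.$$
So $\Lambda(\tau)=h(\nu(\tau))$ in this range, which completes (9). Taking $\tau=R-C$ in the last display gives $M-P\le\tau^\ast$.

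Apply (9) on a fine finite grid of values of $\tau$. Since $n\ge n^-$ and $n^-$ is nonincreasing, (9) holds for the true process at all times $\tau d\le t_1$, with $2\xi$ in place of $\xi$.

By Lemma D.1(a), a live tame class $i\notin\mathcal H$ satisfies
$$\tfrac\kappa d\log n_i(\tau d)+P\le\Lambda(\tau)-\zeta+\xi,\qquad \zeta:=\min\{\eta,\ \Lambda(\tau^\ast-\eta)-P\}>0.$$
Choose $\xi=\zeta/10$. By (6), $a_i$ is then negligible, and in particular at most $q$. So $i$ cannot cease to be tame by time $t_1$. ∎

## E Proof of Theorem 4.2

Throughout this section the RS is standard and $s>s^\ast$, so $r_0>0$. Fix $r\in(0,r_0)$ and
$$0<\xi<\min\{r,\ s(r_0-r)/2,\ \gamma/4,\ c_0/3\}.$$
Let $\mathcal I=\{i:e^{rd}/2<i\le e^{rd}\}$. Say that class $j$ *threatens* at $x$ if
$$\ell_j+\varphi_j(x)\ge\ell(r)+P-\xi.$$
The right side is at least $M+\xi$. So Lemma A.2 shows that, for each $x$,
$$\sum_j\Pr(j\text{ threatens at }x)\ \text{ is negligible.}\tag{10}$$
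Call $i\in\mathcal I$ *secure* if $\mathsf P_i\{\text{some }j\ne i\text{ threatens}\}\le\frac15$. This is a property of the means alone.

### E.1 The lower bound

**Lemma E.1.** *W.h.p., at least half of $\mathcal I$ is secure, and every secure class has $n_i(t)\ge L_i/2$ for all $t\le T$.*

*Proof.* The features of a visitor from class $i$ are independent of the other means. By (10) and Markov's inequality, each $i\in\mathcal I$ is secure with probability $1-o(1)$, uniformly in $i$. A second use of Markov's inequality gives the first claim.

While a secure class has $n_i\ge L_i/2$, (6) gives $a_i\ge\frac34$, whatever the state of the other classes. So $3^{-n_i}$ is a supermartingale while $L_i/2\le n_i<L_i$. An excursion from $L_i$ therefore falls below $L_i/2$ with probability at most $3^{1-L_i/2}$. The expected number of excursions by time $T$ is at most $L_iT$. Since $L_i=e^{d(\ell(r)+o(1))}$ and $\ell(r)>0$, a union bound gives the second claim. ∎

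Thus w.h.p. $N(T)\ge e^{rd}/5$. Letting $r\uparrow r_0$ proves the lower bound.

### E.2 The upper bound for $s\ge1$

Here $\nu(\tau^\ast-\eta)=r_0+\eta/s$. By Lemmas D.2 and D.1(c), w.h.p.
$$N(T)\le N(t_1)\le|\mathcal H|+e^{d(r_0+\eta/s+o(1))}\le e^{d(r_0+\eta/s+o(1))}.$$
Let $\eta\downarrow0$.

### E.3 The upper bound for $s^\ast<s<1$

Define the set of *holes*
$$\mathcal U=\{x\neq 0:\ \varphi_i(x)<h(r-\xi)\text{ for every secure }i\in\mathcal I\}.$$

**Lemma E.2.** *W.h.p., $Q(\mathcal U)\le e^{-d(C-r-4\xi)}$.*

*Proof.* By Fubini's theorem and Markov's inequality, it suffices to show for each fixed $x$ that
$$\Pr(x\in\mathcal U,\ \mathrm{Sep})\le e^{-d(C-r-3\xi)}.\tag{11}$$

Consider the band $V=\{\mu:h(r-\xi)\le\varphi(\mu,x)\le h(r)\}$ on the sphere, and let $J=\{i\in\mathcal I:\mu_i\in V\}$. It is enough to find a secure class in $J$. By (3) and (4), $e^{\xi d/2}\le|J|\le e^{2\xi d}$ with overwhelming probability. Condition on such a $J$. The means remain independent. Those in $J$ are uniform on $V$, and the others have density at most $2$ with respect to $\sigma$.

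*Step 1: dominant classes are rare.* Call $j\notin J$ *dominant* if
$$j\le e^{rd}\quad\text{and}\quad|\varphi_j(x)|\ge P-s(r-r_j)-2\xi.$$
By (5) and $s<1$, this has probability at most $4e^Ce^{-d(C-r-2\xi)}/j$. So a dominant class exists with probability $O(d)\,e^{-d(C-r-2\xi)}$.

*Step 2: each other class has little effect.* Let $\mu$ be an independent uniform point of $V$, and let $X\sim\mathsf P_\mu$. For $j\notin J$, let $\omega_j$ be the probability, given $\mu_j$, that $j$ threatens at $X$.

We have $0\le\cos(\mu,x)\le\rho(r)$, and the component of $\mu$ orthogonal to $x$ has a uniform direction. By (4) and (6), outside an event of negligible probability,
$$\varphi_j(X)\le P\rho(r)|\cos(\mu_j,x)|+\tfrac\xi2\le\min\{|\varphi_j(x)|,\ P-\gamma\}+\tfrac\xi2.$$
If $j\le e^{rd}$ is not dominant, the first term of the minimum gives
$$\ell_j+\varphi_j(X)\le\ell(r)+P-\tfrac32\xi+o(1).$$
If $j>e^{rd}$, the second term gives the same bound. Hence $\omega_j$ is negligible, uniformly over non-dominant $j$.

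*Step 3: some class in $J$ is secure.* The variables $\omega_j\mathbf 1\{j\text{ not dominant}\}$ are independent and uniformly negligible. By (10), their total mean is negligible. By (3), their sum is at most $\frac1{20}$ with overwhelming probability.

Suppose that this holds and that no class is dominant, and condition on the means outside $J$. By Markov's inequality, each $i\in J$ independently satisfies
$$\mathsf P_i\{\text{some }j\notin J\text{ threatens}\}\le\tfrac1{10}$$
with probability at least $\frac12$. So some $i\in J$ does, except with probability at most $2^{-|J|}$. On $\mathrm{Sep}$, (7) shows that the other members of $J$ add at most $e^{2\xi d}e^{-c_0d}\le\frac1{10}$. This $i$ is secure, which proves (11). ∎

Since $H(s)>P$, we may choose $r$ close to $r_0$, and then $\xi$ arbitrarily small, so that
$$\ell(r)+h(r-\xi)>P+5\xi.$$
Condition on means that satisfy Lemma E.2. Stop the process when a bound on $n_i^+(t)$ in Lemma D.1(a), or on $n_i(t)$ in Lemma E.1, first fails. W.h.p. this does not happen by time $T$.

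Let $i\notin\mathcal H$ be live and tame at a time $t\ge t_1$. Since $M-P\le\tau^\ast$, we have $L_i\le e^{t_1}$, and so $n_i\le e^{\xi d}$. Outside an event of negligible probability, a visitor from class $i$ gives its own class a score of at most $P+2\xi$. If also $X\notin\mathcal U$, some secure class has a score above $P+3\xi$. Let $D_i$ be the region where the RS currently recommends $i$. Then (8) gives
$$a_i\le q+e^{d(C+\xi)}Q(D_i\cap\mathcal U).$$

Class $i$ ceases to be tame at rate $n_i\max(a_i-q,0)$. The regions $D_i$ are disjoint, so these rates sum to at most
$$e^{d(C+2\xi)}Q(\mathcal U)\le e^{d(r+6\xi)}.$$
By Lemma D.2 and Markov's inequality, w.h.p. at most $e^{d(r+7\xi)}$ classes outside $\mathcal H$ cease to be tame by time $T$. The tame ones are extinct by then, by Lemma D.1(a). Thus
$$N(T)\le|\mathcal H|+e^{d(r_0+7\xi)}.$$
Letting $\eta,\xi\downarrow0$ completes the proof of Theorem 4.2. ∎

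## F Every Small Subset of a Random Code Is Decodable

We use the following form of Gaussian hypercontractivity [16]. Let $Y,Y'$ be jointly Gaussian standard vectors in $\mathbb R^d$ with cross-covariance $\varrho I_d$, where $0\le\varrho\le1$. Then, for Borel sets $E$ and $B$,
$$\Pr(Y\in E,\ Y'\in B)\le\big(\Pr(Y\in E)\Pr(Y'\in B)\big)^{1/(1+\varrho)}.\tag{12}$$

**Lemma F.1.** *Fix $\varepsilon\in(0,C)$ and let $m=\lceil e^{d(C-\varepsilon)}\rceil$. The following holds for every sufficiently small $b>0$. Let $\Pi$ be a set of at most $e^{d(C+b)}$ classes, independent of the means. Then w.h.p. every $S\subseteq\Pi$ with $|S|=m$ has at most $m/4$ members $i$ for which*
$$\sum_{j\in S\setminus\{i\}}\mathsf P_i\{\varphi_j\ge P-b\}>e^{-bd}.\tag{13}$$

*Proof.* Let $\varrho=\sqrt{P/(1+P)}<1$. Take $b<\min(\gamma/2,c_0/3)$ so small that $(\varepsilon-23b)/\varrho\ge\varepsilon+2b$. Condition on $\Pi$, and put
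$$\theta=e^{-bd},\qquad v=e^{-d(\varepsilon+2b)},\qquad B_j=\{x:\varphi_j(x)\ge P-b\},$$
$$F_S(\mu)=\sum_{j\in S}\min\{\mathsf P_\mu(B_j),\ e^{-c_0d}\}.$$
In Steps 1 and 2, assume that $\mathrm{Sep}$ holds and that every $x$ lies in at most $e^{3bd}$ of the sets $B_j$ with $j\in\Pi$. This is true w.h.p. by Lemma A.1(b), because $g(P-b)\ge C-b$. By (7), every $i$ satisfying (13) has $F_S(\mu_i)>\theta$.

*Step 1: the crowded region is small.* Take any $S\subseteq\Pi$ with $|S|=m$. Let $E$ be the set of $\mu$ on the sphere with $F_S(\mu)\ge\theta/8$. We show that $\sigma(E)\le v$.

Let $B=\bigcup_{j\in S}B_j$. By (5), $Q(B)\le e^{-d(\varepsilon-2b)}$. Since $F_S(\mu)\le e^{3bd}\mathsf P_\mu(B)$, every $\mu\in E$ has $\mathsf P_\mu(B)\ge e^{-5bd}$.

Thicken $E$ to
$$E'=\{u\mu:\ \mu\in E,\ 1\le u\le1+d^{-1/2}\},$$
and let $w$ be the measure of $E'$ under $\mathcal N(0,PI_d)$. The central limit theorem for the radius gives $w\ge\sigma(E)/3$ for large $d$. A point $\mu'=u\mu\in E'$ has $\|\mu'-\mu\|^2\le P$, so Cauchy–Schwarz gives
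$$\mathsf P_{\mu'}(B)\ge e^{-\|\mu'-\mu\|^2}\mathsf P_\mu(B)^2\ge e^{-P-10bd}.$$

Draw $\mu'\sim\mathcal N(0,PI_d)$ and then $X\sim\mathsf P_{\mu'}$. The standardised vectors have correlation $\varrho$, and $X\sim Q$. By (12),
$$w\,e^{-P-10bd}\le(w\,Q(B))^{1/(1+\varrho)}.$$
Therefore $w^\varrho\le e^{2P}e^{-d(\varepsilon-22b)}$. For large $d$, this gives $\sigma(E)\le e^{-d(\varepsilon-23b)/\varrho}\le v$.

*Step 2: a small fingerprint locates the crowded members.* For $S'\subseteq\Pi$, let $E(S')$ be the set of $\mu$ on the sphere with $F_{S'}(\mu)\ge\theta^2/2$. We claim that every $S$ as above has a subset $S'$ such that:

1. $|S'|\le2\theta m$;
2. $\mu_i\in E(S')$ for every $i\in S$ satisfying (13);
3. $\sigma(E(S'))\le2v$.

Form $S'$ by keeping each member of $S$ independently with probability $\theta$. Property 1 holds with probability at least $\frac12$. For fixed $\mu$, the variable $F_{S'}(\mu)$ is a sum of independent terms in $[0,e^{-c_0d}]$, with mean $\theta F_S(\mu)$. Note that $\theta^2e^{c_0d}$ is exponentially large. So (3) shows that, with overwhelming probability, $\mu\in E(S')$ if $F_S(\mu)>\theta$, and $\mu\notin E(S')$ if $\mu\notin E$.

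Property 2 then holds w.h.p. by a union bound. Property 3 holds w.h.p. by Step 1, Fubini's theorem and Markov's inequality. Hence a suitable $S'$ exists.

*Step 3: a union bound over fingerprints.* Now fix an index set $S'\subseteq\Pi$ with $|S'|\le2\theta m$, and condition only on its means. They determine $E(S')$. Suppose that $\sigma(E(S'))\le2v$. Then the number of $i\in\Pi\setminus S'$ with $\mu_i\in E(S')$ is binomial, with mean at most $2v|\Pi|\le2\theta m$. By (3), it exceeds $m/8$ with probability at most $e^{-m/48}$.

There are at most $(K+1)^{2\theta m}=e^{o(m)}$ choices of $S'$. So w.h.p. the bound $m/8$ holds for every $S'$ with properties 1 and 3. By Step 2, every $S$ then has at most $m/8+2\theta m\le m/4$ members satisfying (13). ∎

## G Proofs of Theorems 4.3 and 4.4

The upper bounds follow from Theorem 4.1. For the lower bounds, we fix a small $\varepsilon>0$, then $b$ as in Lemma F.1, and then $\eta,\xi\in(0,b/2)$. Let $m=\lceil e^{d(C-\varepsilon)}\rceil$ and
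$$\Pi=\{j\notin\mathcal H:\ n_j^+(t_1)>0\}.$$
The set $\Pi$ is independent of the means. In both theorems $C<\nu(\tau^\ast-\eta)\le C+\eta$, so w.h.p. $|\Pi|\le e^{d(C+b)}$ by Lemma D.1(c). By Lemma D.2, w.h.p. every class that is live at or after time $t_1$ belongs to $\mathcal H\cup\Pi$.

### G.1 The balanced RS

By Lemma D.1(c), w.h.p. $N(t_1)>m$. Classes disappear one at a time. So either $N(T)>m$, or there is a first time in $[t_1,T]$ at which the live set $S\subseteq\Pi$ has exactly $m$ members.

In the second case, Lemma F.1 applies to $S$, although $S$ depends on the means. Thus (13) fails for at least $3m/4$ members of $S$. The live set can only shrink. By (6), each of these members therefore has negligible $1-a_i$ for as long as it stays live.

A class becomes extinct only through a failed visit while $n_i=1$, so its extinction rate is at most $1-a_i$. The expected number of these members lost by time $T$ is thus $o(m)$. Hence w.h.p. $N(T)\ge m/2$. Letting $\varepsilon\downarrow0$ proves Theorem 4.4. ∎

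### G.2 The standard RS below the threshold

Let $s<s^\ast$. Divide $\mathcal H\cup\Pi$ into three groups:

- the *small* classes, $j\in\Pi$ with $\ell_j\le b/2$;
- the *medium* classes, $j\in\Pi$ with $b/2<\ell_j\le\gamma/4$;
- the *large* classes, namely the rest of $\Pi$ and all of $\mathcal H$.

Say that $j$ *interferes* at $x$ if $\ell_j+\varphi_j(x)\ge P-\xi$. Let $\pi_j$ be the probability of this event for fixed $x$.

*Step 1: the mean interference.* By (5), $\pi_j\le e^CL_je^{-d(C-\xi)}$. Also $\Pr(j\in\Pi)=O(L_je^{-t_1})$, where $t_1=(R-C-\eta)d$. For fixed $y>0$, Assumption 1 therefore gives
$$\mathbb E\sum_{j\in\Pi,\ \ell_j>y}\pi_j\le e^{d(-R+\eta+\xi+o(1))}\sum_{j:\ \ell_j>y}L_j^2\le e^{-d(\beta y-\eta-\xi-o(1))}.$$
Here $\beta=1/s-2$, which is positive by Lemma 3.1. The last step uses $\sum_{j\le e^{rd}}(K/j)^{2s}=O(e^{d(r+2\ell(r))})$ with $\ell(r)=y-o(1)$. If $s=0$, the sums are empty for large $d$ and we take $\beta=1$.

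For sufficiently small $\eta$ and $\xi$, Markov's inequality shows that w.h.p.
$$\sum_{j\in\Pi,\ \ell_j>y}\pi_j\le e^{-d\beta y/2}\qquad\text{for }y\in\{b/2,\ \gamma/4\}.\tag{14}$$

*Step 2: large classes.* If $s=0$ or $r_0<0$, then $\mathcal H$ is empty for small $\eta$. Otherwise $H(s)<P$. Since $\ell+h$ increases on $[0,C]$, for small $\eta$ every $j\in\mathcal H$ has $\ell_j+h(r_j)\le(H(s)+P)/2$. For small $\xi$, Lemma A.2 then applies to $\mathcal H$ with $y=P-\xi$ and $\zeta=(P-H(s))/4$. Together with (14), this gives
$$\sum_{j\text{ large}}\pi_j\le e^{-4c_1d},$$
where $c_1>0$ depends only on $P,R,s$. We may thus assume that $\varepsilon,b<c_1$.

Call a small class $i$ *exposed* if $\mathsf P_i\{\text{some large class interferes}\}>e^{-c_1d}$. Given $\Pi$, Markov's inequality bounds the expected number of exposed classes by $|\Pi|e^{-3c_1d}=o(m)$. So w.h.p. at most $m/4$ classes are exposed.

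*Step 3: medium classes.* Condition on $\Pi$ and on the mean of a small class $i$. For medium $j$, the variables
$$\min\big\{\mathsf P_i\{j\text{ interferes}\},\ e^{-c_0d}\big\}$$
are independent. By (14), their total mean is at most $e^{-d\beta b/4}$. By (3), their sum is at most $2e^{-d\beta b/4}+e^{-c_0d/2}$ with overwhelming probability. On $\mathrm{Sep}$, the truncation has no effect by (7), since $\ell_j+\xi\le\gamma/2$. So w.h.p., for every small class $i$, the $\mathsf P_i$-probability that some medium class interferes is negligible.

*Step 4: churn stops.* Each class $j>K/2$ has $\ell_j=o(1)$ and is live in $n^-(t_1)$ with probability at least $e^{-t_1}$. By (3), w.h.p. more than $m$ small classes are live at time $t_1$.

Suppose that their number falls to $m$ by time $T$, and let $S$ be the set of live small classes at the first such time. By Lemma F.1 and Step 2, at least $m/2$ members of $S$ are not exposed and do not satisfy (13).

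Consider a later visit from one of these members. Outside an event of negligible probability, (6) gives the following.

- Its own score is at least $P-\xi/3$, because $n_i\ge1$.
- Every medium or large class has score at most $P-2\xi/3$.
- Every other live small class has score at most $b/2+(P-b)+\xi/3\le P-2\xi/3$.

So $1-a_i$ is negligible for as long as $i$ stays live. As in Section G.1, the expected number of these members lost by time $T$ is $o(m)$. Hence w.h.p. $N(T)\ge m/4$. Letting $\varepsilon\downarrow0$ proves Theorem 4.3. ∎

## H Proof of Proposition 4.5

By hypothesis, there is $\eta>0$ such that $\ell_i+P\le M-\eta$ for all $i$ and large $d$. Apply Lemma A.1(a) to $\{j\le e^{\hat rd}\}$. W.h.p., every $x\neq0$ then has a class $j$ with $\ell_j+\varphi_j(x)\ge M-\eta/2$.

Any solution of the ODE satisfies $n_j(t)\ge L_je^{-t}$ for all $j$. By (6), $a_i$ is therefore negligible as long as $n_i(t)\le2L_ie^{-t}$. During this period, and for $t\le T$,
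$$\log\frac{n_i(t)}{L_ie^{-t}}\le2\int_0^ta_i(u)\,du=o(1).$$
So the bound $n_i(t)\le2L_ie^{-t}$ persists up to time $T$ for every $i$. It follows that $\sum_in_i(T)\le e^{O(d)-T}\to0$. ∎
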